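# Can a Corpus Be Compressed Without Distorting the Space Around It? Optimal Prioritized Dimension Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

*Can the documents of a retrieval system be given short vectors while the geometry of every other input, seen or unseen, is left intact?* We show that they can, and we determine the price. For any points $x_1,\dots,x_n\in\mathbb R^D$, we construct a map with distortion $1+\epsilon$ **on all of $\mathbb R^D$** under which $x_j$ uses only the first $e^{O(1/\sqrt\epsilon)}\log(j+1)$ coordinates. A matching lower bound shows that $e^{\Omega(1/\sqrt\epsilon)}\log j$ coordinates are necessary. This settles the prioritized dimension reduction problem of Elkin, Filtser and Neiman, up to the constant in the exponent. The best earlier result known to us has distortion $O(\log\log j)$ and uses $\log^{3+\gamma}j$ coordinates, for any fixed $\gamma>0$.

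The main tool is an extension theorem. Every map of distortion $1+\delta$ from a subset of one Euclidean space into another extends to the whole space, using extra coordinates, with distortion $1+O(1/\log^2(1/\delta))$. This rate is optimal. Mahabadi, Makarychev, Makarychev and Razenshteyn proved it for maps of the line and left higher dimensions open.

Finally, we show that the dimension $O(m^{-2}\log n)$ obtained by Bangachev, Bresler, Kogan and Polyanskiy for margin $m$ can be reached without increasing the Lipschitz constant of the query encoder.

## 1 Introduction

### 1.1 Background and Motivation

Dense retrieval systems represent very large corpora by short vectors. Bangachev, Bresler, Kogan and Polyanskiy [BBKP26], working in the model of [WBNL25], explain why this is possible. If $n$ documents can be retrieved with margin $m$ in some dimension, then nearly the same margin is available in dimension $O(m^{-2}\log n)$.

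Their theorem concerns freely chosen vectors. It projects the documents and then obtains each query vector from a separate convexity argument. A deployed model, however, is a function on all possible inputs. Its margin matters because an $L$-Lipschitz encoder with margin $m$ tolerates perturbations of size $m/L$ [BBKP26, Appendix G], and the theorem does not control $L$. Nor does it control similarities between queries, or between documents that arrive later.

Practical systems also use several lengths at once. Matryoshka representations are trained so that their prefixes remain useful [KBR+22], and mixed-dimension embeddings give different items different lengths [GNM+21]. We therefore ask:

> *Q: Can one map shorten all the documents, at every corpus size simultaneously, without damaging the rest of the representation space?*

> *Informal Main Result: The whole space can be bent, with arbitrarily small distortion, so that for every $j$ the first $j$ documents lie in $O(\log j)$ dimensions.*

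### 1.2 Mathematical Model and Problem Formulation

**Margins.** Unit vectors $U_1,\dots,U_N$ (queries) and $V_1,\dots,V_n$ (documents) embed a relevance matrix $A\in\{0,1\}^{N\times n}$ with *margin* $m$ if $\langle U_j,V_i\rangle\ge m$ when $A_{ji}=1$, and $\langle U_j,V_i\rangle\le -m$ when $A_{ji}=0$. Throughout, $\|\cdot\|$ is the Euclidean norm and Euclidean spaces are finite-dimensional.

**Near-Isometries.** We compress a model by composing its encoders with a map of the following kind.

**Definition 1.** A map $F$ from a subset of a Euclidean space to a Euclidean space is an *$\epsilon$-isometry* if, for all $u,v$ in its domain,
$$(1-\epsilon)\|u-v\|^2\le\|F(u)-F(v)\|^2\le(1+\epsilon)\|u-v\|^2 .$$

If also $F(0)=0$, then polarization gives
$$|\langle F(u),F(v)\rangle-\langle u,v\rangle|\le\tfrac\epsilon2\big(\|u\|^2+\|v\|^2+\|u-v\|^2\big)\le3\epsilon\qquad\text{for }\|u\|,\|v\|\le1. \tag{1}$$

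**Problem 1.** How small can $d_\epsilon(j)$ be if every finite sequence $x_1,\dots,x_n$, in every Euclidean space, admits an $\epsilon$-isometry $F$ such that each $F(x_j)$ is supported on the first $d_\epsilon(j)$ coordinates?

**Some Preliminary Observations.** By Gram–Schmidt, it suffices to bound $\dim\operatorname{span}\{F(x_1),\dots,F(x_j)\}$ for each $j$. In particular, $d_\epsilon(j)=j$ is always possible. A linear map that is a near-isometry on the whole space can do no better, since it preserves linear independence.

### 1.3 Prior Work

**Embedding-Based Retrieval.** Random projection was related to retrieval margins in [LETC21]. In [BBKP26, Theorems 1.4 and 1.5], dimension $O(m^{-2}\log n)$ is shown to be sufficient in general, and $\Omega(k\log(n/k))$ is shown to be necessary for retrieving all $k$-subsets with margin $\Theta(k^{-1/2})$.

**Terminal Embeddings.** A terminal embedding preserves the distances from an arbitrary query to $n$ fixed points [EFN17]. Dimension $O(\epsilon^{-4}\log n)$ was obtained in [MMMR18], and the optimal $O(\epsilon^{-2}\log n)$ in [NN19]. Neither guarantee concerns distances between two queries. Local continuity of these maps is studied in [BCHI24].

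**Outer Extensions and Prioritized Dimension.** Prioritized dimension reduction was proposed in [EFN15]. The work closest to ours is [MMMR18], which approaches it through *outer extensions*. These are extensions of a map $f$ that may use additional coordinates, provided those coordinates vanish on the domain of $f$. A related construction appears in [AV97].

**Theorem 1.1 ([MMMR18]).**

1. *Every map of distortion $K$ from a subset of $\mathbb R^D$ to $\mathbb R^d$ has an outer extension to $\mathbb R^D$ of distortion at most $3K$.*
2. *If $D=d=1$ and $K=1+\delta$, then distortion $1+O(1/\log^2(1/\delta))$ is possible, and this rate is optimal.*
3. *For fixed $\gamma>0$, every finite sequence has an embedding in which the first $j$ points have distortion $O(\log\log j)$ and use $O(\log^{3+\gamma}j)$ coordinates.*

That work leaves open whether near-isometries in general dimension have nearly isometric outer extensions. It also leaves open whether prioritized dimension $\operatorname{polylog} j$ is possible with bounded distortion.

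### 1.4 Results

**Part 1: Main Result.** We solve Problem 1 with a map defined on the entire space.

**Theorem 1.2 (Main Result).** *There is an absolute constant $C$ with the following property. For every $\epsilon\in(0,1)$ and all $x_1,\dots,x_n\in\mathbb R^D$, there are an integer $M$ and an $\epsilon$-isometry $F:\mathbb R^D\to\mathbb R^M$ with $F(0)=0$ such that each $F(x_j)$ is supported on the first*
$$e^{C/\sqrt\epsilon}\,\log_2(j+1)$$
*coordinates.*

To apply this to retrieval, take sphere-valued $L$-Lipschitz encoders with margin $m>4\epsilon$. Set $x_j=V_j$ and compose both encoders with $F/\|F\|$.

- By (1), the new margin is at least $m-4\epsilon$.
- The new Lipschitz constants are at most $L\sqrt{(1+\epsilon)/(1-\epsilon)}$.
- The scores of any query against the first $j$ documents depend only on a prefix of length $O_\epsilon(\log(j+1))$ of the query vector.

The key ingredient extends Theorem 1.1(2) to all dimensions, with no dependence on $D$ or $d$.

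**Theorem 1.3 (Near-Isometric Extension).** *Let $X\subseteq\mathbb R^D$ be nonempty and let $f:X\to\mathbb R^d$ be a $\delta$-isometry, where $0<\delta<e^{-\pi}$. Put $t=\pi/\ln(1/\delta)$. There is a map $F:\mathbb R^D\to\mathbb R^d\times\mathbb R^D$ such that $F(x)=(f(x),0)$ for $x\in X$ and*
$$\frac{1-t^2}{1+t^2}\,\|u-v\|^2\le\|F(u)-F(v)\|^2\le\frac{1+t^2}{1-t^2}\,\|u-v\|^2\qquad\text{for all }u,v\in\mathbb R^D .$$

The difficulty is that Kirszbraun's theorem preserves only upper bounds on distances. In Section 2, we rotate $x$ to $f(x)$ and let the angle of rotation become complex. On a large circle of angles, the imaginary part of the rotated point is a contractive function of its real part. This one-sided condition can be extended by Kirszbraun's theorem. Harnack's inequality then turns it into two-sided bounds at real angles.

Applying Theorem 1.3 once for each corpus size would accumulate unbounded distortion. In Section 3, we instead treat all sizes in parallel on orthogonal subspaces, in rounds whose distortions form a geometric series.

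**Part 2: Impossibility Results.** The Johnson–Lindenstrauss lemma suggests that $d_\epsilon(j)$ might be $O(\epsilon^{-2}\log j)$. In fact, no polynomial in $1/\epsilon$ suffices.

**Theorem 1.4.** *Let $0<\epsilon\le1/100$ and $n\ge e^{1/\sqrt\epsilon}$, and put $X=\{0,\pm e_1,\dots,\pm e_n\}$. There is a finite set $Z$ with $X\subseteq Z\subseteq\mathbb S^{n-1}\cup\{0\}$ such that every $\epsilon$-isometry $F$ on $Z$ satisfies*
$$\dim\operatorname{span}F(X)\ge\tfrac1{10}\,2^{1/(50\sqrt\epsilon)}\,\ln n .$$

List $X$ first and the rest of $Z$ afterwards. Theorems 1.2 and 1.4 then answer Problem 1: for small $\epsilon$ and $j\ge 3e^{1/\sqrt\epsilon}$,
$$d_\epsilon(j)=e^{\Theta(1/\sqrt\epsilon)}\log j .$$

**Part 3: Small Margins with Nonexpansive Query Encoders.** When $m$ is small, preserving all distances to accuracy $m$ is expensive, by Theorem 1.4. Robustness to query perturbations needs less: scores must be preserved, and distances between queries must not grow. This is possible in the optimal dimension.

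**Theorem 1.5.** *Let $V_1,\dots,V_n\in\mathbb S^{D-1}$ with $n\ge2$, and let $\alpha,\eta\in(0,1/2]$. For some $d=O(\eta^{-1}\alpha^{-2}\log n)$, there are unit vectors $\widetilde V_1,\dots,\widetilde V_n\in\mathbb R^d$ and a $1$-Lipschitz map $g:\mathbb R^D\to\mathbb R^d$ with $g(0)=0$ such that*
$$\big|\langle g(u),\widetilde V_i\rangle-(1-\eta)\langle u,V_i\rangle\big|\le\alpha\|u\|\qquad\text{for all }u\in\mathbb R^D,\ i\in[n].$$

Take $\alpha=\eta m$. Composing the query encoder with $g$ gives margin $(1-2\eta)m$ in dimension $O(\eta^{-3}m^{-2}\log n)$, with query vectors in the unit ball. The certified radius for query perturbations remains at least $(1-2\eta)m/L$.

For fixed $\eta$ and $m\ge n^{-1/4}$, this dimension has the optimal order by [BBKP26, Theorem 1.5]. For comparison, applying Kirszbraun's theorem to a Johnson–Lindenstrauss image of the points $0,\pm V_i/\alpha$ gives dimension $O(\alpha^{-4}\log n)$ for unit queries.

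## 2 Near-Isometries Extend: Proof of Theorem 1.3

We use three classical results.

**Theorem 2.1 (Kirszbraun [Kir34]).** *A $\kappa$-Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to a $\kappa$-Lipschitz map on the whole space.*

**Fact 1 (Borel selection [KRN65]).** *Let $I$ and $\mathcal K$ be compact metric spaces. If a closed set $S\subseteq I\times\mathcal K$ projects onto $I$, then $S$ contains the graph of a Borel map $I\to\mathcal K$.*

**Fact 2 (Harnack's inequality).** *If $h\ge0$ is harmonic on the open unit disc and $0\le r<1$, then $\frac{1-r}{1+r}h(0)\le h(r)\le\frac{1+r}{1-r}h(0)$.*

The use of complex parameters was suggested by holomorphic motions [Slo91] and by extremal functions in complex interpolation [Dah95]. Constructing analytic discs from a fixed-point equation for the conjugate function is a classical device; see [Bis65].

*Proof of Theorem 1.3.* Put $E=\mathbb R^d\times\mathbb R^D$, $I=[0,\pi/2]$ and $\omega=\frac12\ln(1/\delta)$. Then $t<1$ and $\omega t=\pi/2$. For a complex vector $w$, write $Q(w)=\sum_\nu w_\nu^2$, without conjugation. For real vectors $a,b$,
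$$\operatorname{Re}Q(a+\mathrm i b)=\|a\|^2-\|b\|^2. \tag{2}$$

**Step 1: A complex rotation of $X$.** For $x\in X$ and $z\in\mathbb C$, define
$$\gamma_x(z)=\big(\sin(\omega z)\,f(x),\ \cos(\omega z)\,x\big).$$
Thus $\gamma_x(0)=(0,x)$ and $\gamma_x(t)=(f(x),0)$. For $x,y\in X$,
$$Q\big(\gamma_x(z)-\gamma_y(z)\big)=\|x-y\|^2+\sin^2(\omega z)\big(\|f(x)-f(y)\|^2-\|x-y\|^2\big).$$
If $|z|=1$, then $|\sin\omega z|^2\le\sinh^2\omega\le1/(4\delta)$ and $|\cos\omega z|^2\le\cosh^2\omega\le1/\delta$.

Write $\gamma_x(e^{\mathrm i\theta})=a_x(\theta)+\mathrm i\, b_x(\theta)$ with $a_x(\theta),b_x(\theta)\in E$. By (2) and the bounds above, at every $\theta$ we have
$$\|a_x-a_y\|^2-\|b_x-b_y\|^2\ge\tfrac34\|x-y\|^2$$
and
$$\|a_x-a_y\|^2\le\Big(\frac{1+\delta}{4\delta}+\frac1\delta\Big)\|x-y\|^2\le\frac{3}{2\delta}\|x-y\|^2 .$$
Combining the two gives
$$\|b_x(\theta)-b_y(\theta)\|\le\kappa\,\|a_x(\theta)-a_y(\theta)\|,\qquad\kappa=\sqrt{1-\delta/2}<1. \tag{3}$$

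**Step 2: Extending the boundary condition.** By (3) and Theorem 2.1, for each $\theta\in I$ there is a $\kappa$-Lipschitz map $\phi_\theta:E\to E$ with
$$\phi_\theta(a_x(\theta))=b_x(\theta)\qquad\text{for all }x\in X. \tag{4}$$

We can choose these maps measurably. Applying (4) at one fixed point of $X$ bounds $\|\phi_\theta(0)\|$ by a constant $R$ independent of $\theta$. Let $\mathcal K$ be the set of $\kappa$-Lipschitz maps $\phi:E\to E$ with $\|\phi(0)\|\le R$. By Arzelà–Ascoli, $\mathcal K$ is compact and metrizable under locally uniform convergence. The pairs $(\theta,\phi)$ satisfying (4) form a closed subset of $I\times\mathcal K$. Fact 1 therefore gives a choice for which $(\theta,a)\mapsto\phi_\theta(a)$ is Borel.

**Step 3: An analytic disc through every point.** Call a sequence $(c_k)_{k\ge1}$ in $E$ *admissible* if it is square summable, $c_k\in\mathbb R^d\times\{0\}$ for odd $k$, and $c_k\in\{0\}\times\mathbb R^D$ for even $k$.

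The functions $\sin k\theta$ with odd $k\geq 1$ form an orthogonal basis of $L^2(I)$, and so do those with even $k\geq 2$. Hence every $b\in L^2(I;E)$ has a unique expansion $b=\sum_kc_k\sin k\theta$ with admissible coefficients. Set
$$\mathcal Hb=\sum_{k\ge1}c_k\cos k\theta .$$
Cosines whose frequencies are distinct and have the same parity are orthogonal on $I$. All the sines and cosines involved have squared norm $\pi/4$. Thus $\mathcal H$ is a linear isometry of $L^2(I;E)$ into itself.

Fix $u\in\mathbb R^D$. The map sending $b$ to the function $\theta\mapsto\phi_\theta\big((0,u)+\mathcal Hb(\theta)\big)$ is a $\kappa$-contraction of $L^2(I;E)$. By Banach's fixed-point theorem, there is a unique $b^u$ such that
$$b^u(\theta)=\phi_\theta(a^u(\theta))\ \text{ a.e.},\qquad\text{where } a^u=(0,u)+\mathcal Hb^u. \tag{5}$$
Let $(c_k^u)$ be the admissible coefficients of $b^u$, and define
$$\Gamma_u(z)=(0,u)+\sum_{k\ge1}c_k^uz^k\quad(|z|<1),\qquad F(u)=\Gamma_u(t)\in E .$$
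As $r\uparrow1$, the functions $\Gamma_u(re^{\mathrm i\theta})$ converge in $L^2$ of the circle. On $I$, their limit is $a^u+\mathrm i b^u$.

Suppose $x\in X$. The nonconstant Taylor coefficients of $\gamma_x$ are real and admissible, so $a_x=(0,x)+\mathcal Hb_x$. By (4), $b_x$ solves (5) for $u=x$. Uniqueness gives $\Gamma_x=\gamma_x$, and hence $F(x)=(f(x),0)$.

**Step 4: The distortion.** Fix $u,v\in\mathbb R^D$ and consider the holomorphic function
$$p(z)=Q\big(\Gamma_u(z)-\Gamma_v(z)\big).$$
Each coordinate of $\Gamma_u-\Gamma_v$ has real Taylor coefficients and is either odd or even. Therefore $p$ is even and has real coefficients, and
$$p(0)=\|u-v\|^2,\qquad p(t)=\|F(u)-F(v)\|^2 .$$

By Cauchy–Schwarz, $p(re^{\mathrm i\theta})$ converges in $L^1$ as $r\uparrow1$. Call the limit $p^*(\theta)$. Then $p$ is the Poisson integral of $p^*$. By (2) and (5), almost everywhere on $I$,
$$\operatorname{Re}p^*=\|a^u-a^v\|^2-\|b^u-b^v\|^2\ge0 .$$
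The function $\operatorname{Re}p^*$ is invariant under $\theta\mapsto-\theta$ and $\theta\mapsto\theta+\pi$. It is therefore nonnegative almost everywhere on the circle, so $\operatorname{Re}p\ge0$ on the disc.

Since $p$ is even, $p(z)=\tilde p(z^2)$ for a holomorphic function $\tilde p$ with $\operatorname{Re}\tilde p\ge0$ on the disc. Fact 2, applied to $\operatorname{Re}\tilde p$ at $r=t^2$, gives both inequalities of the theorem. ∎

## 3 Short Prefixes Suffice: Proof of Theorem 1.2

**Theorem 3.1 (Johnson–Lindenstrauss [JL84]).** *For $\delta\in(0,1)$ and any finite subset $Y$ of a Euclidean space, some linear map into dimension $O(\delta^{-2}\log(|Y|+1))$ is a $\delta$-isometry on $Y$.*

Say that a map $G$ between Euclidean spaces has *cost at most $\lambda$* if $G(0)=0$ and $G$ multiplies every squared distance by a factor in $[e^{-\lambda},e^\lambda]$. Costs add under composition. For maps acting on mutually orthogonal components, the cost of their direct sum is at most the **maximum** of their costs.

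We first compress a few sets, one after another.

**Lemma 1.** *There are absolute constants $\ell_0\ge2$ and $C_1$ such that the following holds for every integer $\ell\ge\ell_0$. Let $Y_1,\dots,Y_q$ be subsets of a Euclidean space $W$, with $|Y_i|\le2^{2^{s_i}}$ for integers $s_i\ge1$. Put $h_i=2^{s_i+\ell-3}$. Then there is a map*
$$G:W\to\mathbb R^{h_1}\oplus\dots\oplus\mathbb R^{h_q}\oplus W$$
*of cost at most $qC_1/\ell^2$ such that $G(Y_i)\subseteq\mathbb R^{h_1}\oplus\dots\oplus\mathbb R^{h_i}$ for each $i$.*

*Proof.* For $q=1$, apply Theorem 3.1 to $Y_1\cup\{0\}$ with $\delta=2^{-\ell/4}$. The resulting dimension is $O(2^{s_1+\ell/2})$, which is at most $h_1$ if $\ell_0$ is large enough. Extend the map from $Y_1\cup\{0\}$ to $W$ by Theorem 1.3. Since $t=O(1/\ell)$, the extension has cost $\ln\frac{1+t^2}{1-t^2}\le C_1/\ell^2$.

For $q>1$, let $G'$ be the map for $Y_1,\dots,Y_{q-1}$. Apply the case $q=1$ to the set of $W$-components of the points of $G'(Y_q)$. Let the resulting map act on the $W$-component of $G'$, leaving the other components unchanged. It fixes $0$, so the conclusions for the earlier sets still hold. ∎

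For a sequence $x_1,\dots,x_n$ and an integer $s\ge1$, let $X_s$ consist of its first $\min(n,2^{2^s})$ terms. Put $X_0=\emptyset$. Say that the sequence has *excess at most $L$* if
$$\dim\operatorname{span}X_s\le2^{s+L}\qquad\text{for all }s\ge1 .$$
The next lemma halves the excess at a cost independent of $n$.

**Lemma 2.** *Let $\ell\ge\ell_0$ be an integer, and suppose that $x_1,\dots,x_n$ in a Euclidean space $H$ has excess at most $4\ell$. There is a map $G$ on $H$, of cost at most $8C_1/\ell^2$, such that $G(x_1),\dots,G(x_n)$ has excess at most $2\ell$.*

*Proof.* Choose $K\geq 1$ such that $X_{4K\ell}$ contains the whole sequence. Put $E_k=\operatorname{span}X_{4k\ell}$ and $W_k=E_k\cap E_{k-1}^\perp$. Then
$$H=W_1\oplus\dots\oplus W_K\oplus E_K^\perp,\qquad\dim W_k\le2^{(4k+4)\ell}.$$
Let $P_k$ be the orthogonal projection onto $W_k$, and let $I_k=\{4k-3,\dots,4k+4\}$. Each integer belongs to at most two of the sets $I_k$.

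For each $k$, apply Lemma 1 in $W_k$ to the eight sets $P_kX_{i\ell}$, $i\in I_k$, in increasing order of $i$. This gives a map
$$G_k:W_k\to\Big(\bigoplus_{i\in I_k}B_{k,i}\Big)\oplus W_k,\qquad\dim B_{k,i}=2^{i\ell+\ell-3}.$$
Let $G$ be the direct sum of $G_1,\dots,G_K$ and the identity on $E_K^\perp$. Its cost is at most $8C_1/\ell^2$.

Fix $i\ge1$ and $x\in X_{i\ell}$. The $E_K^\perp$-component of $x$ is zero. For each $k$, there are three cases.

- If $i\le4k-4$, then $x\in E_{k-1}$, so $G_k(P_kx)=G_k(0)=0$.
- If $i\in I_k$, then $G_k(P_kx)$ lies in the sum of the spaces $B_{k,i'}$ with $i'\le i$.
- If $i>4k+4$, then $G_k(P_kx)$ lies in the sum of $W_k$ and the spaces $B_{k,i'}$, all of which have $i'<i$.

Consequently,
$$\dim\operatorname{span}G(X_{i\ell})\le2\sum_{i'=1}^{i}2^{i'\ell+\ell-3}+\sum_{k:\,4k+4<i}2^{(4k+4)\ell}\le2^{i\ell+\ell-1}+2^{i\ell}\le2^{(i+1)\ell}.$$
For a general $s\ge1$, take $i=\lceil s/\ell\rceil$. Then $X_s\subseteq X_{i\ell}$ and $(i+1)\ell\le s+2\ell$. ∎

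*Proof of Theorem 1.2.* Let $L_*$ be the least power of two that is at least $\max\{2\ell_0,\sqrt{86C_1/\epsilon}\}$. The given sequence lies in $\mathbb R^D$, so it has excess at most $2^rL_*$ for some integer $r\ge0$.

Apply Lemma 2 a total of $r$ times, halving the bound on the excess until it equals $L_*$. Let $F$ be the composition of the resulting maps. In reverse order, the values of $\ell$ used are $L_*/2,\,L_*,\,2L_*,\dots$. The cost of $F$ is therefore at most
$$\frac{32C_1}{L_*^2}\Big(1+\frac14+\frac1{16}+\cdots\Big)\le\frac\epsilon2 .$$
Hence $F$ is an $\epsilon$-isometry on $\mathbb R^D$ with $F(0)=0$.

Given $j$, the least $s\ge1$ with $2^{2^s}\ge j$ satisfies $2^s\le2\log_2(j+1)$. Thus
$$\dim\operatorname{span}\{F(x_1),\dots,F(x_j)\}\le2^{L_*+1}\log_2(j+1).$$
Since $L_*=O(1/\sqrt\epsilon)$, expressing $F$ in a Gram–Schmidt basis completes the proof. ∎

## 4 Impossibility Results: Proof of Theorem 1.4

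We show that an $\epsilon$-isometry is nearly linear on most flat vectors of sparsity $k=e^{\Theta(1/\sqrt\epsilon)}$. These vectors then form a large packing inside $\operatorname{span}F(X)$. The doubling argument is in the spirit of Kalton's logarithmic estimate for quasi-isometries [Kal03]. Packing signed sparse combinations of documents is also the method of [BBKP26, Section 3].

*Proof of Theorem 1.4.* Put $J=\lfloor1/(50\sqrt\epsilon)\rfloor$ and $k=2^J$. Let $\mathcal S_j$ be the set of vectors in $\mathbb R^n$ with exactly $2^j$ nonzero entries, each equal to $\pm2^{-j/2}$. Take $Z=\{0\}\cup\mathcal S_0\cup\dots\cup\mathcal S_J$.

Let $F$ be an $\epsilon$-isometry on $Z$, and let $d=\dim\operatorname{span}F(X)$. Define $F_o(u)=(F(u)-F(-u))/2$. Applying (1) to $F-F(0)$ gives
$$|\langle F_o(u),F_o(v)\rangle-\langle u,v\rangle|\le3\epsilon\qquad(u,v\in Z). \tag{6}$$
Let $\Lambda$ be the linear map with $\Lambda e_i=F_o(e_i)$. It has rank at most $d$. The remainder $\rho=F_o-\Lambda$ is odd and vanishes on $\mathcal S_0$.

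**Step 1: The remainder grows slowly.** For $S\subseteq[n]$ with $|S|=2^j$, let $u_S$ be a uniformly random element of $\mathcal S_j$ with support $S$. Put
$$\sigma_j=\max_{|S|=2^j}\big(\mathbb E\|\rho(u_S)\|^2\big)^{1/2}.$$
For $j<J$, split a support of size $2^{j+1}$ into equal halves. The corresponding random vector is $u=(u'+u'')/\sqrt2$, where $u',u''\in\mathcal S_j$ are independent. Expanding the square and using (6),
$$\Big\|\rho(u)-\frac{\rho(u')+\rho(u'')}{\sqrt2}\Big\|^2=\Big\|F_o(u)-\frac{F_o(u')+F_o(u'')}{\sqrt2}\Big\|^2\le3\epsilon(1+\sqrt2)^2\le25\epsilon .$$
The vectors $\rho(u')$ and $\rho(u'')$ are independent, and they have mean zero because $\rho$ is odd. Hence $\mathbb E\|\rho(u')+\rho(u'')\|^2\le2\sigma_j^2$. It follows that $\sigma_{j+1}\le\sigma_j+5\sqrt\epsilon$, and so $\sigma_J\le1/10$.

Call $u\in\mathcal S_J$ *good* if $\|\rho(u)\|\le1/5$. By Markov's inequality, at least three quarters of $\mathcal S_J$ is good.

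**Step 2: Packing.** Fix $u\in\mathcal S_J$. If $v\in\mathcal S_J$ and $\langle u,v\rangle>1/2$, then their supports share at least $k/2$ elements. By a union bound over subsets of the support of $u$, the fraction of such $v$ is at most $2^k(k/n)^{k/2}$. Greedy selection therefore gives a set $\mathcal P$ of good vectors, with pairwise distances at least $1$, such that
$$|\mathcal P|\ge\tfrac34\big(n/(4k)\big)^{k/2}.$$
For distinct $u,v\in\mathcal P$, inequality (6) gives
$$\|\Lambda u-\Lambda v\|\ge\sqrt{1-12\epsilon}-\tfrac25>\tfrac12,\qquad\|\Lambda u\|\le\sqrt{1+3\epsilon}+\tfrac15<\tfrac54 .$$
Within the range of $\Lambda$, the balls of radius $1/4$ around the points $\Lambda u$ are disjoint and lie in a ball of radius $3/2$. Comparing volumes gives $|\mathcal P|\le6^d$.

Finally, $n\ge e^{10}$ and $k\le n^{1/50}$, so $n/(4k)\ge n^{4/5}$. Therefore
$$d\ge\frac{\frac25k\ln n-\ln\frac43}{\ln6}\ge\frac{k\ln n}5\ge\frac1{10}\,2^{1/(50\sqrt\epsilon)}\ln n .\qquad∎$$

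## 5 Nonexpansive Query Encoders: Proof of Theorem 1.5

As in [NN19], we use a projection that preserves norms additively on the convex hull of the signed documents.

**Theorem 5.1 (Matrix deviation inequality, see [LMPV17]).** *Let $\Pi\in\mathbb R^{d\times D}$ have independent $\mathcal N(0,1/d)$ entries, and let $\xi\sim\mathcal N(0,I_D)$. For an absolute constant $C$ and every bounded set $K\subset\mathbb R^D$,*
$$\mathbb E\sup_{h\in K}\big|\|\Pi h\|-\|h\|\big|\le\frac C{\sqrt d}\;\mathbb E\sup_{h\in K}|\langle\xi,h\rangle| .$$

We define $g$ by a regularized minimization. The regularizer must supply curvature in the directions that $\Pi$ shrinks, while having small slope along every document. We build it as a convex envelope, in the manner of martingale renorming arguments [Pis75].

*Proof of Theorem 1.5.* Let $H=\operatorname{span}\{V_i\}$. Let $\|\cdot\|_K$ be the norm on $H$ whose unit ball is $K=\operatorname{conv}\{\pm V_i\}$. Put $\beta=\alpha/5$ and $\delta=\beta\sqrt\eta$.

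Since $\mathbb E\sup_K|\langle\xi,h\rangle|=O(\sqrt{\log n})$, Theorem 5.1 gives a matrix $\Pi$ with $d=O(\delta^{-2}\log n)$ rows such that
$$\big|\|\Pi h\|-\|h\|\big|\le\delta\|h\|_K\qquad(h\in H). \tag{7}$$
Using $(a+b)^2\le a^2/(1-\eta)+b^2/\eta$, we obtain
$$q(h):=\tfrac14\big(\|\Pi h\|^2-(1-\eta)\|h\|^2\big)\ge-\tfrac14\beta^2\|h\|_K^2. \tag{8}$$

**Step 1: The regularizer.** For $h\in H$, define
$$\Psi(h)=\inf_Y\ \mathbb E\big[\,2\beta^2\|h+Y\|_K^2+q(Y)\,\big],$$
where $Y$ ranges over finitely supported random vectors in $H$ with mean zero.

Write $A=(\mathbb E\|h+Y\|_K^2)^{1/2}$. Jensen's inequality gives $A\ge\|h\|_K$, and hence $\mathbb E\|Y\|_K^2\le4A^2$. By (8), the expectation in the definition of $\Psi$ is at least $\beta^2A^2$. Comparing with the choice $Y=0$ shows that
$$\beta^2\|h\|_K^2\le\Psi(h)\le2\beta^2\|h\|_K^2, \tag{9}$$
and that the infimum may be restricted to those $Y$ with $A\le\sqrt2\|h\|_K$. Using the same $Y$ at the point $h+v$, for $v\in H$, gives
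$$\Psi(h+v)\le\Psi(h)+4\sqrt2\,\beta^2\|h\|_K\|v\|_K+2\beta^2\|v\|_K^2. \tag{10}$$

The function $\Psi$ is homogeneous of degree two. Moreover, $\mathbb E\,q(h+Y)=q(h)+\mathbb E\,q(Y)$. Thus $\Psi+q$ is the convex envelope of $2\beta^2\|\cdot\|_K^2+q$, and in particular it is convex.

**Step 2: The query map.** Put $B(h)=\frac14\|\Pi h\|^2+\frac{1-\eta}4\|h\|^2$ and
$$\Phi(h)=\tfrac12\|\Pi h\|^2+\Psi(h)=(\Psi+q)(h)+B(h).$$
This function is strongly convex. For $u\in\mathbb R^D$, let $h_u$ be the unique minimizer of $\Phi(h)-\langle u,h\rangle$ over $H$. Define
$$g(u)=(1-\eta)\Pi h_u,\qquad\widetilde V_i=\Pi V_i/\|\Pi V_i\| .$$
By (9), $h_0=0$, so $g(0)=0$.

Since $\Phi-B$ is convex and $B$ is a quadratic form, every $h\in H$ satisfies
$$\Phi(h)-\langle u,h\rangle\ge\Phi(h_u)-\langle u,h_u\rangle+B(h-h_u).$$
Take $h=h_{u'}$, exchange the roles of $u$ and $u'$, and add the two inequalities. With $w=h_u-h_{u'}$, this gives
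$$\tfrac12\|\Pi w\|^2+\tfrac{1-\eta}2\|w\|^2\le\langle u-u',w\rangle\le\frac{\|u-u'\|^2}{2(1-\eta)}+\tfrac{1-\eta}2\|w\|^2 .$$
Hence $\|g(u)-g(u')\|\le\sqrt{1-\eta}\,\|u-u'\|$, so $g$ is $1$-Lipschitz.

**Step 3: The scores.** Write $h=h_u$. Minimality along the ray through $h$ gives $\langle u,h\rangle=2\Phi(h)$. By (9) and (8),
$$\|u\|\,\|h\|\ge\|\Pi h\|^2+2\beta^2\|h\|_K^2\ge\tfrac12\|h\|^2+\beta^2\|h\|_K^2 .$$
It follows that $\beta\|h\|_K\le\|u\|/\sqrt2$.

Now compare the objective at $h$ and at $h\pm sV_i$, apply (10), and let $s\downarrow0$. Since $\|V_i\|_K\le1$, we get
$$\big|\langle\Pi h,\Pi V_i\rangle-\langle u,V_i\rangle\big|\le4\sqrt2\,\beta^2\|h\|_K\le4\beta\|u\| .$$
By (7), $\|\widetilde V_i-\Pi V_i\|\le\delta\le\beta$. Also, $\|g(u)\|\le\|u\|$. Therefore
$$\big|\langle g(u),\widetilde V_i\rangle-(1-\eta)\langle u,V_i\rangle\big|\le5\beta\|u\|=\alpha\|u\| .\qquad∎$$

## 6 Limitations and LLM Usage Statement

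Our theorems establish existence. We do not bound the time needed to evaluate $F$ or $g$, and we do not show that training finds such maps. In Theorem 1.2, the full image of a general query is long. This is unavoidable for a near-isometry of all of $\mathbb R^D$, although scoring uses only a short prefix.

Two quantitative questions remain. The first is the constant in the exponent of $e^{\Theta(1/\sqrt\epsilon)}$. The second is whether Theorem 1.5 has a prioritized version in which the $j$-th document uses $O_\eta(\alpha^{-2}\log(j+1))$ coordinates.

This manuscript, including its proofs, was written by a language model.
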